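# Privacy Amplification by Iteration without Smoothness: Analysis of Noisy SGD on Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex losses on a bounded domain, the privacy loss of the last iterate of noisy stochastic gradient descent (SGD) stops growing after a burn-in period. This paper determines when smoothness can be dropped. Let $L$ be the Lipschitz constant of the losses, $\sigma$ the noise level per coordinate, $n$ the sample size, and $T$ the number of iterations. First, we prove that if $\sigma/L$ is at least any fixed constant greater than one, then the bound of Altschuler and Talwar holds for all convex Lipschitz losses, in every dimension and for the unmodified algorithm. Second, for smaller noise we prove a bound that is uniform in $T$, vanishes as $n\to\infty$, and is polynomial in the diameter of the domain for fixed $L/\sigma$. Third, we show that if $\sigma\lesssim L/\sqrt{\log(nT)}$, then there are convex losses in dimension $O(\log T)$ for which the composition bound is tight, for up to order $n^2$ iterations. The noise level at which amplification by iteration sets in for nonsmooth losses is therefore $L$, up to the square root of a logarithm.

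## 1 Introduction

### 1.1 Background

Noisy SGD is the standard method for differentially private learning (Bassily et al., 2014; Abadi et al., 2016). Given losses $f_1,\dots,f_n$ and a convex set $K$ of diameter at most $D$, it iterates

$$
X_{t+1}=\Pi_K\Big(X_t-\frac{\eta}{b}\sum_{i\in\mathcal B_t}g_i(X_t)+\eta\sigma Z_t\Big),\qquad Z_t\sim\mathcal N(0,I_d),\tag{1}
$$

where $g_i$ is a subgradient of $f_i$ with norm at most $L$, and $\mathcal B_t$ is a random batch of size $b$. The composition theorem bounds the Rényi privacy loss of order $\alpha$ by $O(\alpha L^2T/(n^2\sigma^2))$. That bound protects the entire trajectory, although often only $X_T$ is released. Altschuler and Talwar (2022) proved that, for convex $\beta$-smooth losses and $\eta\le2/\beta$, the privacy loss of $X_T$ is at most a constant times

$$
\frac{\alpha L^2}{n^2\sigma^2}\min\Big\{T,\ \frac{Dn}{L\eta}\Big\}.\tag{2}
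$$

They also gave a matching lower bound, using linear losses, in a range of parameters.

**Privacy Amplification by Iteration.** Feldman et al. (2018) introduced the principle that noisy nonexpansive iterations hide their past. Bounds uniform in $T$ were obtained for smooth strongly convex losses by Chourasia et al. (2021) and Ye and Shokri (2022). Bok et al. (2024) extended this line of work to trade-off functions. All of these arguments use smoothness to make the gradient step nonexpansive.

Several works weaken this requirement. Chien and Li (2025) treat Hölder continuous gradients, which excludes losses with kinks. Asoodeh and Diaz (2023) need neither smoothness nor convexity, but their contraction coefficient is exponentially close to one in $D^2/(\eta\sigma)^2$. The closest work is that of Bravo, Flores-Mella and Guzmán (2025), who optimize the shifting argument of Feldman et al. for updates with a given modulus of continuity. For convex Lipschitz losses their bound contains an additional term of order $\alpha L^2/\sigma^2$ times a logarithm. This term does not decrease with $n$, and their choice of shifts is optimal.

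In the other direction, Annamalai (2024) showed that a nonconvex loss can make the last iterate as revealing as the trajectory.

### 1.2 Motivation

The hinge, absolute and quantile losses are convex and Lipschitz but not smooth. One can smooth them explicitly before training, as Feldman et al. (2018) do, but this changes the algorithm. For (1) itself, the results above leave open whether the additional term reflects real leakage or a limitation of the shifting argument.

Noise added in one iteration smooths whatever is evaluated in the next, an observation that Kleinberg et al. (2018) used in optimization. We ask when this implicit smoothing can replace smoothness of the loss in (2). The answer depends on the ratio $L/\sigma$.

### 1.3 Contributions

**Smoothing of Tests and Forgetting (Sections 3 and 4).** A subgradient step introduces discontinuities into the acceptance probability of a test, and Gaussian noise removes them. We quantify both effects without any dependence on the dimension. This reduces the dependence of (1) on its starting point, at all Rényi orders simultaneously, to the survival probability of a one-dimensional process.

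**Privacy without Smoothness (Section 5.1).** We prove (2) for all convex Lipschitz losses whenever $L/\sigma\le\kappa_0<1$, with no additional term or logarithmic factor. For arbitrary $L/\sigma$, we prove a bound of order $n^{-2}\log n$ that is uniform in $T$ (Theorem 5.1).

**Failure of Amplification at Low Noise (Section 5.2).** For $\sigma\lesssim L/\sqrt{\log(nT)}$, we construct a convex loss on which (1) runs a counter that accumulates evidence about one data point. The last iterate then attains the composition bound up to a constant (Theorem 5.2). Thus (2) is false for nonsmooth convex losses unless the noise is large enough.

## 2 Preliminaries

**Notation and Assumptions.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection onto $K$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants, which are universal unless stated otherwise. The batches in (1) are uniformly random $b$-subsets of $\{1,\dots,n\}$. All batches and noise vectors are independent, and $X_0\in K$ is fixed.

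**Assumption 2.1.** The set $K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$, and $0<\eta\le D/L$.

**Assumption 2.2.** Each $f_i$ is convex and comes with a Borel choice of subgradient $g_i$ satisfying $\|g_i(x)\|\le L$ on $K$.

We use the three ratios

$$
\kappa:=\frac L\sigma,\qquad M:=\frac{D}{\eta L}\ge1,\qquad R:=\frac{D}{\eta\sigma}=\kappa M .
$$

Two datasets are adjacent if they differ in one pair $(f_i,g_i)$. The Rényi divergence is $\mathsf D_\alpha(\mu\|\nu):=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha\,d\nu$. Let $\varepsilon_T(\alpha)$ be the supremum of $\mathsf D_\alpha$ between the laws of $X_T$ on adjacent datasets. The supremum is over all dimensions, domains, losses and starting points satisfying Assumptions 2.1 and 2.2.

We use the following facts from Mironov (2017). Rényi divergence is nondecreasing in its order and does not increase under post-processing. Bounds on it add under adaptive composition. For $\alpha\ge2$, it satisfies

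$$
\mathsf D_\alpha(\mu\|\nu)\le\tfrac32\,\mathsf D_{2\alpha}(\mu\|\pi)+\mathsf D_{2\alpha-1}(\pi\|\nu).\tag{3}
$$

As usual, amplification by subsampling requires a restriction on the order. We call $\alpha\ge2$ *admissible* if $b=n$ or $\alpha\le2b^2/\kappa^2$. The next lemma is a standard type of estimate (Wang et al., 2019; Mironov et al., 2019). Appendix A.1 proves it for our sampling scheme.

**Lemma 2.1.** *Let $\alpha$ be admissible. For adjacent datasets and any $x\in K$, the two laws of one step of (1) from $x$ satisfy $\mathsf D_{2\alpha}\le C\alpha\kappa^2/n^2$.*

## 3 Theory of Test Smoothing

A *test* is a Borel function with values in a compact subinterval of $(0,1)$. We write $\mu h:=\int h\,d\mu$.

**Definition 3.1 (Gaussian distance).** For probability measures $\mu$ and $\nu$, let

$$
\mathsf G(\mu,\nu):=\sup_{h\text{ a test}}\big|\Phi^{-1}(\mu h)-\Phi^{-1}(\nu h)\big|.
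$$

This is the parameter of Gaussian differential privacy. It clearly satisfies the triangle inequality. Dong et al. (2022) show that, for all $\alpha>1$,

$$
\mathsf D_\alpha(\mu\|\nu)\le\tfrac\alpha2\,\mathsf G(\mu,\nu)^2.\tag{4}
$$

Put $\Psi(s):=2\Phi(s/2)-1$. This function is increasing and concave on $[0,\infty)$. It satisfies $\Psi(s)\le s/\sqrt{2\pi}$, and $\Psi^{-1}(u)\le3u$ for $u\in[0,1/2]$.

**Definition 3.2 (Modulus of a test).** Let $w:(0,\infty)\to[0,1]$ be nondecreasing. A test $h$ has *modulus* $w$ if, for all $x\ne y$ in its domain,

$$
\Psi\big(|\Phi^{-1}(h(x))-\Phi^{-1}(h(y))|\big)\le w(\|x-y\|).
$$

A modulus need not vanish at $0+$, so discontinuous tests are allowed.

An average of tests with modulus $w$ again has modulus $w$. Indeed, for $s\ge0$ the function $q\mapsto\Phi(\Phi^{-1}(q)+s)$ has nonincreasing derivative $\exp(-s\Phi^{-1}(q)-s^2/2)$. Hence the set $\{(p,q):|\Phi^{-1}(p)-\Phi^{-1}(q)|\le s\}$ is convex.

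Let $B$ be a standard one-dimensional Brownian motion, and define

$$
(Sw)(r):=\mathbb E\Big[w(r+2B_1)\,;\ \min_{t\le1}(r+2B_t)>0\Big].
$$

The operator $S$ is linear and positive, and it maps nonnegative nondecreasing functions to nondecreasing functions. The reflection principle gives $S1=\Psi$.

**Proposition 3.1 (Smoothing of tests).** *If a test $h$ on $\mathbb R^d$ has modulus $w$, then $\hat h(x):=\mathbb E\,h(x+Z)$, with $Z\sim\mathcal N(0,I_d)$, has modulus $Sw$.*

The proof is in Appendix B.1. For the ordinary difference $|h(x)-h(y)|$, the corresponding statement follows from reflection coupling (Lindvall and Rogers, 1986; Eberle and Majka, 2019), which yields total variation bounds. Proposition 3.1 shows that the same operator controls $\mathsf G$. Its proof combines the two-point maximum principle (see Andrews and Clutterbuck, 2009) with the equation for $\Phi^{-1}$ of a solution of the heat equation, used by Borell (2003).

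## 4 Noisy SGD's Forgetting Property

Fix one dataset and measure lengths in units of $\eta\sigma$. Then $K$ has diameter at most $R$, and (1) becomes

$$
X_{t+1}=\Pi_K(F_{\mathcal B_t}(X_t)+Z_t),\qquad F_{\mathcal B}(x):=x-g_{\mathcal B}(x),
$$

where $g_{\mathcal B}$ is the rescaled batch subgradient, so that $\|g_{\mathcal B}\|\le\kappa$. Convexity gives $\langle g_{\mathcal B}(x)-g_{\mathcal B}(y),x-y\rangle\ge0$. Expanding the square, as in Bassily et al. (2020), we obtain

$$
\|F_{\mathcal B}(x)-F_{\mathcal B}(y)\|\le\psi(\|x-y\|),\qquad\psi(r):=\sqrt{r^2+4\kappa^2}.\tag{5}
$$

Let $P$ be the transition kernel of the chain, and define

$$
\omega_m:=\sup_{x,y\in K}\mathsf G\big(P^m(x,\cdot),P^m(y,\cdot)\big),\qquad
\mathcal Tw:=(Sw)\circ\psi,\qquad w_m:=\mathcal T^m1 .
$$

Thus $w_m(r)$ is the probability that a one-dimensional chain started at $r$ survives $m$ steps. In each step, this chain jumps from $r$ to $\psi(r)$ and then moves as $2B$ for unit time. It is killed on hitting zero.

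**Lemma 4.1.** *For all $m,m'\ge1$ and all $x\neq y$ in $K$,*

$$
\Psi\Big(\mathsf G\big(P^m(x,\cdot),P^m(y,\cdot)\big)\Big)\le w_m(\|x-y\|),\qquad
\Psi(\omega_{m+m'})\le w_m(R)\,\Psi(\omega_{m'}).
$$

Far from zero, the one-dimensional chain has drift about $2\kappa^2/r$ and variance $4$. It resembles a Bessel process of dimension $1+\kappa^2$, which hits zero exactly when $\kappa<1$. This explains the two cases of the next lemma.

**Lemma 4.2.**

*(i) For every $\kappa_0\in(0,1)$ there is $C_1=C_1(\kappa_0)\ge1$ such that, if $\kappa\le\kappa_0$ and $m\ge C_1(1+r)^2$, then $w_m(r)\le1/2$.*

*(ii) For every $\kappa>0$, we have $w_{\lceil M^2\rceil}(R)\le1-(3M)^{-1}(7M)^{-\kappa^2}$.*

Appendices A.2 and A.3 prove these lemmas. They yield the following rates, proved in Appendix B.2.

**Proposition 4.1 (Forgetting the starting point).** *Let $u\in(0,1/2]$.*

*(i) Suppose that $\kappa\le\kappa_0<1$. There is $C=C(\kappa_0)$ such that $\omega_m\le CR/\sqrt m$ for all $m\ge1$, and $\omega_m\le3Ru$ for all $m\ge C(1+R^2)\log(1/u)$.*

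*(ii) For every $\kappa>0$, we have $\omega_m\le3Ru$ for all $m\ge CM^3(7M)^{\kappa^2}\log(1/u)$.*

Up to a constant, $R/\sqrt m$ is the rate that the shifting argument gives for nonexpansive steps. When $\kappa\le\kappa_0$, the expansion in (5) therefore costs only a constant factor.

## 5 Privacy of the Last Iterate

### 5.1 Amplification at High Noise

The following theorem is proved in Appendix B.3.

**Theorem 5.1 (Privacy without smoothness).** *Suppose that Assumptions 2.1 and 2.2 hold and that $\alpha$ is admissible.*

*(i) If $L/\sigma\le\kappa_0<1$, then for all $T\ge1$,*

$$
\varepsilon_T(\alpha)\le C(\kappa_0)\,\frac{\alpha L^2}{n^2\sigma^2}\,
\min\Big\{T,\ \frac{Dn}{L\eta},\ \Big(1+\frac{D^2}{\eta^2\sigma^2}\Big)\log\frac{2Dn}{L\eta}\Big\}.
$$

*(ii) For any value of $L/\sigma$ and all $T\ge1$,*

$$
\varepsilon_T(\alpha)\le C\,\frac{\alpha L^2}{n^2\sigma^2}\,
\min\Big\{T,\ \Big(\frac{7D}{L\eta}\Big)^{3+L^2/\sigma^2}\log\frac{2Dn}{L\eta}\Big\}.
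$$

The first two entries in (i) give (2). Since linear losses satisfy our assumptions, this is optimal up to a constant wherever the lower bound of Altschuler and Talwar (2022) applies. Their upper bound already requires $\sigma$ to exceed a constant multiple of $L/b$. For single-sample SGD, our noise condition is therefore of the same kind as theirs.

**Remark 5.1.** Admissibility is used only through Lemma 2.1, so the theorem extends to every order at which that one-step bound is available. Convexity is used only through (5), so the theorem also holds for bounded monotone operators in place of subgradients.

### 5.2 Tightness of Composition at Low Noise

The next theorem shows that a condition on $L/\sigma$ is necessary. Its proof is in Appendix B.4.

**Theorem 5.2 (No amplification).** *There are universal constants $c,C>0$ with the following property. Suppose that $T\ge3$, $\eta\le D/L$, and*

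$$
\frac Lb\le\sigma\le\frac{L}{\sqrt{C\log(nT)}},\qquad 2\le\alpha\le\frac{cn}{\sqrt{T+L^2/\sigma^2}}.
$$

*Then*

$$
\varepsilon_T(\alpha)\ge c\,\frac{\alpha L^2T}{n^2\sigma^2}.
$$

*The bound is attained by strongly convex losses on a ball of dimension $O(\log T)$, for every choice of subgradients.*

The theorem allows $T$ of order $n^2$, whereas (2) saturates at $T=nM$.

The loss is a quadratic plus a maximum of linear functions, one for each edge of a directed graph. A gradient step moves the iterate along an edge, and the quadratic damps old noise. We choose the graph so that the current vertex records a running sum of signs, each slightly biased by the differing data point. Maxima of linear functions and nearly orthogonal vectors have previously been used to store information in iterates in generalization lower bounds (Livni, 2024; Schliserman et al., 2025).

Together, the two theorems identify the noise level needed for a vanishing privacy loss over an unlimited number of iterations. Appendix B.5 gives the short deduction.

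**Corollary 5.1.** *Fix $M\ge1$ and $a>0$. Let $b=n$ and $\sigma=L/\sqrt{a\log n}$, and let $n\to\infty$. If $a<2/\log(7M)$, then $\sup_T\varepsilon_T(2)\to0$. If $a$ exceeds a universal constant, then $\sup_T\varepsilon_T(2)\to\infty$.*

In particular, the exponential dependence on $L^2/\sigma^2$ in Theorem 5.1(ii) cannot be removed.

## 6 Conclusion

When the noise level exceeds the Lipschitz constant by a fixed factor, noisy SGD on nonsmooth convex losses satisfies the privacy bound known for smooth ones. When it is smaller than the Lipschitz constant by a factor of order $\sqrt{\log(nT)}$, hiding the trajectory can give no benefit beyond a constant.

Two quantitative questions remain. We do not know the exact privacy loss between these noise levels. We also do not know whether the factor $(7M)^{\kappa^2}$ in Theorem 5.1(ii) can be replaced by $e^{O(\kappa^2)}$.

## Appendix A. Proofs of the Lemmas

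### A.1 Proof of Lemma 2.1

Let the datasets differ at index $1$. By post-processing, it suffices to compare the laws $\mu,\mu'$ of the noisy batch gradient divided by $\sigma$.

If $b=n$, these are Gaussians with identity covariance whose means are at distance at most $2\kappa/n$. Hence $\mathsf D_{2\alpha}\le4\alpha\kappa^2/n^2$.

Otherwise, put $q:=b/n$, $\beta:=2\kappa/b$ and $j:=\lceil2\alpha\rceil$. Admissibility gives $j\beta^2\le20$. Let $\mu_1,\mu_1'$ be the laws conditional on $1\in\mathcal B$. Then

$$
\mu-\mu'=q(\mu_1-\mu_1').
$$

A uniform batch can be turned into a uniform batch containing $1$ by replacing a random element with $1$ when necessary. This couples the Gaussian components of $\mu'$ with those of $\mu_1$, and also with those of $\mu_1'$. In both couplings at most one summand changes, so the means differ by at most $\beta$.

For $0\le s\le\beta$ and $2\le k\le j$, the inequality $|e^v-1|\le|v|(1+e^v)$ and Cauchy–Schwarz give

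$$
\|e^{sZ-s^2/2}-1\|_{L^k}\le\|sZ-s^2/2\|_{L^{2k}}\,(1+e^{ks^2})\le C\beta\|Z\|_{L^k},
$$

where $Z\sim\mathcal N(0,1)$. By joint convexity of the $f$-divergence with $f(v)=|v-1|^k$, the same bound holds for $d\mu_1/d\mu'-1$ and $d\mu_1'/d\mu'-1$ in $L^k(\mu')$.

Thus $Y:=d\mu/d\mu'-1$ has mean zero under $\mu'$, and $\|Y\|_{L^k(\mu')}\le Cq\beta\|Z\|_{L^k}$. With $v:=Cjq\beta$, the binomial theorem gives

$$
\mathbb E_{\mu'}(1+Y)^j\le1+\sum_{k\ge2}\frac{v^k\,\mathbb E|Z|^k}{k!}
\le1+2\big(\mathbb E\cosh(vZ)-1\big)=2e^{v^2/2}-1\le e^{v^2}.
$$

Therefore $\mathsf D_{2\alpha}(\mu\|\mu')\le v^2/(j-1)\le C\alpha\kappa^2/n^2$. ∎

### A.2 Proof of Lemma 4.1

Let $h$ be a test on $K$ with modulus $w$. Since $\Pi_K$ is nonexpansive, $h\circ\Pi_K$ has modulus $w$ on $\mathbb R^d$. By Proposition 3.1, its Gaussian smoothing has modulus $Sw$. By (5), composing with $F_{\mathcal B}$ gives a test with modulus $(Sw)\circ\psi$. Averaging over $\mathcal B$ shows that $Ph$ has modulus $\mathcal Tw$.

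Every test has modulus $1$. Hence $P^mh$ has modulus $w_m$, which is the first claim.

By the definition of $\omega_{m'}$, the test $P^{m'}h$ has the constant modulus $\Psi(\omega_{m'})$. Since $\mathcal T$ is linear, $P^{m+m'}h$ has modulus $\Psi(\omega_{m'})w_m$. Distances in $K$ are at most $R$, so the second claim follows. ∎

### A.3 Proof of Lemma 4.2

**(i)** By induction, $w_m$ is nondecreasing in $\kappa$, so we may take $\kappa=\kappa_0$. Put $a:=(1-\kappa^2)/2$ and $V(r):=(1+r)^a$.

For $\rho>0$, let $Y_t$ be $\rho+2B_t$ stopped at zero. Let $k(\rho):=\mathbb P(Y_1=0)=2\Phi(-\rho/2)$. Itô's formula gives

$$
SV(\rho)+k(\rho)=\mathbb EV(Y_1)=V(\rho)-2a(1-a)\int_0^1\mathbb E\big[(1+Y_t)^{a-2};\,Y_t>0\big]\,dt .
$$

Since $\mathbb EY_t=\rho$, Jensen's inequality bounds the integrand below by $(1+\rho)^{a-2}-k(\rho)$. Also $2a(1-a)\le1$. For any constant $A\ge0$, the function $W:=V+A$ therefore satisfies

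$$
\mathcal TW(r)-W(r)\le V(\psi(r))-V(r)-2a(1-a)(1+\psi(r))^{a-2}-A\,k(\psi(r)).
$$

As $r\to\infty$, we have $\psi(r)-r\sim2\kappa^2/r$. The right side without its last term is thus asymptotic to

$$
2a(\kappa^2-1+a)\,r^{a-2}=-2a^2r^{a-2}.
$$

On bounded intervals, $k(\psi(r))$ is bounded away from zero. We can therefore choose $A=A(\kappa_0)$ so that

$$
\mathcal TW(r)\le W(r)-a^2(1+r)^{a-2}\qquad\text{for all }r>0.\tag{6}
$$

Let $(r_j)$ be the killed chain with kernel $\mathcal T$ started at $r$, and set $W=0$ after killing. Define $\Lambda$ by $1+\Lambda=(4(1+A))^{1/a}(1+r)$, so that $W(r)\le(1+\Lambda)^a/4$. Let $\zeta$ be the first step at which the chain is killed or is at least $\Lambda$. By (6) and optional stopping,

$$
\mathbb EW(r_{\zeta\wedge m})+a^2(1+\Lambda)^{a-2}\,\mathbb E[\zeta\wedge m]\le\tfrac14(1+\Lambda)^a .
$$

A chain that is alive at time $m$ has either reached $[\Lambda,\infty)$ or has $\zeta>m$. Hence

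$$
w_m(r)\le\frac14+\frac{(1+\Lambda)^2}{4a^2m}.
$$

The claim follows with $C_1:=(4(1+A))^{2/a}/a^2$.

**(ii)** Put $v_k:=1-w_k$, and let $Z\sim\mathcal N(0,1)$. Dropping the killing in $S$ gives

$$
v_{k+1}(r)\ge\mathbb E\,v_k(|\psi(r)+2Z|).
$$

We claim that

$$
v_k(r)\ge\frac1{\sqrt{4k-2}}\exp\Big(-\frac{r^2}{8k-4}-\kappa^2\sum_{j=1}^k\frac1{2j-1}\Big).\tag{7}
$$

Integrating $e^{-(x+t)^2/2}\ge e^{-x^2-t^2}$ over $t\ge0$ gives $2\Phi(-x)\ge e^{-x^2}/\sqrt2$. Since $v_1(r)=2\Phi(-\psi(r)/2)$, this proves (7) for $k=1$. The induction step is the identity

$$
\mathbb Ee^{-\lambda(\rho+2Z)^2}=(1+8\lambda)^{-1/2}\,e^{-\lambda\rho^2/(1+8\lambda)},
$$

with $\lambda=1/(8k-4)$ and $\rho^2=r^2+4\kappa^2$.

Now take $k=\lceil M^2\rceil\le2M^2$ and $r=R=\kappa M$. The prefactor in (7) is at least $1/(3M)$, and $R^2/(8k-4)\le\kappa^2/4$. The sum is at most $1+\frac12\log(2k-1)\le1+\log(2M)$. Since $2e^{5/4}<7$, the claim follows. ∎

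## Appendix B. Proofs of the Propositions and Theorems

### B.1 Proof of Proposition 3.1

**Reduction to regular functions.** Let $h^\epsilon$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\epsilon$. It is an average of translates of $h$, so it has modulus $w$. All of its derivatives are bounded. Consequently, it also has modulus

$$
\min\{w^\epsilon(r),\ C'r,\ c'\},\qquad w^\epsilon(r):=\frac1\epsilon\int_r^{r+\epsilon}w(s)\,ds,
$$

for some $C'<\infty$ and $c'<1$. As $\epsilon\to0$, we have $\widehat{h^\epsilon}\to\hat h$ and $Sw^\epsilon\to Sw$ pointwise.

Since $S$ is positive, it suffices to treat the following case: $h$ is smooth with bounded derivatives, and $w$ is Lipschitz with $w(0)=0$ and $\sup w<1$.

**Two parabolic equations.** Extend $w$ to an odd function on $\mathbb R$. For $t\in[0,1]$ and $r\ge0$, put

$$
u(t,x):=\Phi^{-1}\big(\mathbb Eh(x+\sqrt t\,Z)\big),\qquad
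v(t,r):=\Psi^{-1}\big(\mathbb Ew(r+2B_t)\big).
$$

By the reflection principle, $v\ge0$, $v(t,0)=0$, and $\Psi(v(1,r))=Sw(r)$. Both functions are bounded and continuous, and they are smooth for $t>0$. The gradient $\nabla u$ is bounded. The heat equation gives

$$
\partial_tu=\tfrac12\Delta u-\tfrac12u\|\nabla u\|^2,\qquad
\partial_tv=2v_{rr}-\tfrac12v\,v_r^2.\tag{8}
$$

We must show that $u(t,x)-u(t,y)\le v(t,\|x-y\|)$.

**Comparison.** Suppose that this inequality fails somewhere. Let $p(x):=\sqrt{1+\|x\|^2}$. There is $\lambda>0$ such that, for all sufficiently small $\nu>0$, the function

$$
u(t,x)-u(t,y)-v(t,\|x-y\|)-\lambda t-\nu\big(p(x)+p(y)\big)
$$

attains a positive maximum on $[0,1]\times\mathbb R^d\times\mathbb R^d$. At a maximizer we have $t>0$, by the hypothesis on $h$, and $x\ne y$. Write $e:=(x-y)/\|x-y\|$. The constants in the $O(\nu)$ terms below do not depend on $\nu$.

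The first-order conditions are

$$
\nabla u(t,x)=v_re+\nu\nabla p(x),\qquad\nabla u(t,y)=v_re-\nu\nabla p(y).
$$

Since $\nabla u$ and $\nabla p$ are bounded, both gradients have squared norm $v_r^2+O(\nu)$.

Apply the second-order condition in the direction $(e,-e)$, and in the directions $(e',e')$ for $e'$ in an orthonormal basis of $e^\perp$. Adding these inequalities gives

$$
\Delta u(t,x)-\Delta u(t,y)\le4v_{rr}+O(\nu).
$$

The time derivative at the maximizer is nonnegative. By (8),

$$
\lambda\le\partial_tu(t,x)-\partial_tu(t,y)-\partial_tv
\le-\tfrac12\big(u(t,x)-u(t,y)-v\big)v_r^2+O(\nu)\le O(\nu).
$$

The last inequality holds because the maximum is positive. Letting $\nu\to0$ gives a contradiction. ∎

### B.2 Proof of Proposition 4.1

By Lemma 4.1, $\omega_m$ is nonincreasing. Since $w_1=\Psi\circ\psi$ and $\kappa\le R$, we have $\omega_1\le\psi(R)\le\sqrt5R$. Hence $\Psi(\omega_1)\le\min\{1,R\}$. Iterating Lemma 4.1 gives

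$$
\omega_{1+k\ell}\le3\min\{1,R\}\,w_\ell(R)^k\qquad\text{whenever }w_\ell(R)^k\le\tfrac12.\tag{9}
$$

For (ii), take $\ell=\lceil M^2\rceil$ and $k=\lceil3M(7M)^{\kappa^2}\log(1/u)\rceil$, and apply Lemma 4.2(ii).

For (i), take $\ell=\lceil C_1(1+R)^2\rceil$, so that $w_\ell(R)\le1/2$. The second claim of (i) follows from (9) with $k=\lceil\log_2(1/u)\rceil$. It remains to prove $\omega_m\le CR/\sqrt m$. There are three cases.

1. If $m\le4C_1$, use $\omega_m\le\sqrt5R$.

2. If $m>\ell$, let $k:=\lfloor(m-1)/\ell\rfloor\ge1$. Then $2^{-k}\le(k+1)^{-1/2}\le\sqrt{\ell/m}$. The claim follows from (9), because $\min\{1,R\}(1+R)\le2R$.

3. If $4C_1<m\le\ell$, let $r:=\frac12\sqrt{m/C_1}>1$. Then $m\ge C_1(1+r)^2$. By Lemmas 4.1 and 4.2(i), starting points at distance at most $r$ give $m$-step laws with $\mathsf G\le3/2$. Since $K$ is convex, we can subdivide any segment in $K$ and apply the triangle inequality. This gives $\omega_m\le\frac32\lceil R/r\rceil$. Moreover, $m\le2C_1(1+R)^2$ implies $1<r\le(1+R)/\sqrt2$, and hence $r\le3R$. Therefore $\omega_m\le6R/r=12\sqrt{C_1}\,R/\sqrt m$. ∎

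### B.3 Proof of Theorem 5.1

Composition and Lemma 2.1 give $\varepsilon_T(\alpha)\le C\alpha\kappa^2T/n^2$. We claim that, for every integer $m\ge1$ and every adjacent pair with output laws $\mu,\mu'$,

$$
\mathsf D_\alpha(\mu\|\mu')\le C\,\frac{\alpha\kappa^2m}{n^2}+\alpha\,\omega_m^2,\tag{10}
$$

where $\omega_m$ refers to the second dataset.

For $m\ge T$, this follows from composition. For $m<T$, let $\pi$ be the output law when the first dataset is used for $T-m$ steps and the second for the last $m$ steps. Composition over those last steps gives $\mathsf D_{2\alpha}(\mu\|\pi)\le C\alpha\kappa^2m/n^2$.

Both $\pi$ and $\mu'$ are obtained by applying the same kernel $P^m$ to a law on $K$. For any test $h$, both $\pi h$ and $\mu'h$ lie between the infimum and the supremum of $P^mh$. Hence $\mathsf G(\pi,\mu')\le\omega_m$, and (3) and (4) prove (10).

We now apply Proposition 4.1. In case (i), take $m=\lceil nM\rceil$. Then

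$$
\omega_m^2\le\frac{CR^2}{nM}=C\,\frac{\kappa^2}{n^2}\,nM,
$$

which gives the entry $nM=Dn/(L\eta)$.

For the last entries of (i) and (ii), take $u=1/(2nM)$ and the smallest $m$ allowed by the corresponding part of Proposition 4.1. Then $\omega_m\le3\kappa/(2n)$, so the second term of (10) is absorbed by the first. ∎

### B.4 Proof of Theorem 5.2

Measure lengths in units of $\eta L/4$. It then suffices to treat $\eta=1$, $L=4$, noise level $4/\kappa$, and $K$ the ball of radius $2$ centered at the origin. In the original units this ball has diameter $\eta L\le D$. The hypotheses imply

$$
\kappa\le b,\qquad\kappa^2\ge C\log(nT),\qquad\frac{\alpha\kappa}{n}\le c,\qquad\frac{\alpha^2T}{n^2}\le c^2.\tag{11}
$$

**The graph.** The vertices are the integer pairs $(t,k)$ with $0\le t\le T$ and $|k|\le t$. For $t<T$, the edges leaving $(t,k)$ carry labels $a$ as follows.

| $t \bmod 3$ | Labels | Head of the edge |
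|---|---|---|
| $0$ | $a=0$ | $(t+1,k)$ |
| $1$ | $a=\pm1$ | $(t+1,k)$ |
| $2$ | $a=\pm1$ | $(t+1,k-a)$ |

Assign a unit vector $u_v\in\mathbb R^{d-1}$ to each vertex $v$, so that $|\langle u_v,u_{v'}\rangle|\le1/200$ for $v\ne v'$. There are $(T+1)^2$ vertices. Normalized random sign vectors and Hoeffding's inequality show that $d=O(\log T)$ suffices.

**The losses.** For $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$, let

$$
f(z,y):=\frac{\|z\|^2}4+\frac{y^2}2+\max_{(v\to v',\,a)}\Big\{\Big\langle\frac{u_v}2-u_{v'},\,z\Big\rangle+\frac{ay}4\Big\},
$$

where the maximum is over the labeled edges. The first dataset consists of $n$ copies of $f$. In the second, the first copy is replaced by $f(z,y)-y/100$. These losses are strongly convex, and their subgradients on $K$ have norm at most $2+\frac32+\frac14+\frac1{100}<4$. We start at $(u_{(0,0)},0)$.

Write the noise at step $t$ as $(\xi_t,\xi_t')\in\mathbb R^{d-1}\times\mathbb R$. Let $\theta_t:=0$ for the first dataset and $\theta_t:=\mathbf 1\{1\in\mathcal B_t\}/(100b)$ for the second. If $(v\to v',a)$ is the unique maximizing edge at $X_t=(z_t,y_t)$, then the next point before projection is

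$$
z_{t+1}=u_{v'}+\tfrac12(z_t-u_v)+\xi_t,\qquad y_{t+1}=-\tfrac a4+\theta_t+\xi_t'.\tag{12}
$$

Let $E$ be the event that all $T$ noise vectors have norm at most $1/400$. If $C$ is large enough, (11) gives $\sqrt d\le\kappa/3200$. Gaussian concentration then yields

$$
\mathbb P(E^c)\le T\exp\big(-\tfrac12(\kappa/3200)^2\big)\le p:=e^{-c_1\kappa^2}
$$

for a universal $c_1>0$.

**The iterates follow the graph.** We show by induction that, almost surely on $E$, there is a path $v_0=(0,0),v_1,\dots,v_T$ with

$$
\|z_t-u_{v_t}\|\le\tfrac1{200},\qquad|y_t|\le\tfrac14+\tfrac1{80}.\tag{13}
$$

Given (13), we have $|\langle u_v,z_t\rangle-\mathbf 1\{v=v_t\}|\le0.01$ for every vertex $v$. The term involving $z_t$ in the maximum therefore lies in $[0.485,0.515]$ for edges leaving $v_t$, and is at most $0.015$ for all other edges. The term involving $y_t$ has absolute value below $0.07$. Hence every maximizing edge leaves $v_t$. Its label $a_t$ is determined as follows.

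- If $t\equiv0$, there is one such edge, and $a_t=0$.
- If $t\equiv1$, the two edges have the same term in $z_t$. Since $y_t=\theta_{t-1}+\xi'_{t-1}\ne0$ almost surely, $a_t=\operatorname{sign}(y_t)$.
- If $t\equiv2$, then $|y_t+a_{t-1}/4|\le1/80$. The two terms in $y_t$ differ by $|y_t|/2>0.11$, while the terms in $z_t$ differ by at most $0.03$. Hence $a_t=-a_{t-1}$.

In each case the maximizer is unique. Equation (12) gives (13) at time $t+1$. The new point lies in $K$, so the projection does not move it. This completes the induction.

Put $N:=\lfloor T/3\rfloor\ge T/5$ and

$$
A:=\sum_{j=0}^{N-1}\operatorname{sign}(\theta_{3j}+\xi'_{3j}).
$$

On $E$ we have $v_T=(T,A)$. Let $\hat A$ be the second coordinate of the vertex maximizing $\langle u_v,z_T\rangle$, with ties broken in a fixed way. Then $\hat A$ is a function of $X_T$, and $\mathbb P(\hat A\ne A)\le p$ for both datasets.

**The divergence of the count.** Write $\mathbb E$ and $\mathbb E'$ for expectation under the first and second dataset. The signs in $A$ are independent and identically distributed. Their mean is zero under $\mathbb E$, and under $\mathbb E'$ it is

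$$
\nu=\frac bn\Big(2\Phi\Big(\frac{\kappa}{400b}\Big)-1\Big).
$$

Since $\kappa\le b$, we have $c_2\kappa/n\le\nu\le\kappa/n$ for a universal $c_2>0$. We take $c\le1$, so that $\alpha\nu\le1$ by (11).

Let $\alpha':=\alpha/(\alpha-1)\le2$. For any laws $\mu',\mu$ and any bounded positive function $\varphi$, Hölder's inequality gives

$$
\mathsf D_\alpha(\mu'\|\mu)\ge\alpha'\log\mu'\varphi-\log\mu(\varphi^{\alpha'}).\tag{14}
$$

The likelihood ratio between the two laws of $A$ is proportional to $\exp(A\operatorname{artanh}\nu)$. For these laws, equality holds in (14) with

$$
\varphi(k):=e^{\lambda k},\qquad\lambda:=(\alpha-1)\operatorname{artanh}\nu\le2\alpha\nu .
$$

Since $A$ is sufficient for the signs,

$$
\alpha'\log\mathbb E'\varphi(A)-\log\mathbb E\varphi(A)^{\alpha'}
=\frac N{\alpha-1}\log\frac{(1+\nu)^\alpha+(1-\nu)^\alpha}2\ge\frac{N\alpha\nu^2}8.\tag{15}
$$

For the last step, Taylor's theorem bounds the argument of the logarithm below by $1+\alpha(\alpha-1)\nu^2/4$, and $\log(1+s)\ge s/2$ on $[0,1]$.

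**Passing from $A$ to $\hat A$.** Put $\bar\varphi:=\min\{\varphi,p^{-1/4}\}$. By Jensen's inequality, both expectations in (15) are at least $1$. By Hoeffding's lemma and (11),

$$
\mathbb E'\varphi(A)^2\le e^{2\lambda N\nu+2\lambda^2N}\le e^{10\alpha^2\nu^2N}\le e^{10c^2\kappa^2}\le p^{-1/8},
$$

provided that $c$ is small enough. Since $\varphi-\bar\varphi\le p^{1/4}\varphi^2$, it follows that

$$
\mathbb E'\bar\varphi(\hat A)\ge\mathbb E'\varphi(A)-p^{1/8}-p^{3/4}\ge(1-2p^{1/8})\,\mathbb E'\varphi(A).
$$

Also,

$$
\mathbb E\bar\varphi(\hat A)^{\alpha'}\le\mathbb E\varphi(A)^{\alpha'}+p^{1/2}\le(1+p^{1/2})\,\mathbb E\varphi(A)^{\alpha'}.
$$

If $C$ in (11) is large enough, then $p^{1/8}\le1/4$ and $9p^{1/8}\le c_2^2/(8n^2)\le\nu^2/8$. Apply (14) to the two laws of $X_T$ and the function $\bar\varphi(\hat A)$. Together with (15), this gives

$$
\varepsilon_T(\alpha)\ge\frac{N\alpha\nu^2}8-9p^{1/8}\ge\frac{N\alpha\nu^2}{16}\ge\frac{c_2^2}{80}\cdot\frac{\alpha\kappa^2T}{n^2}.
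$$

Decreasing $c$ if necessary completes the proof. ∎

### B.5 Proof of Corollary 5.1

Here $\kappa^2=a\log n$, and $\alpha=2$ is admissible because $b=n$. Theorem 5.1(ii) gives

$$
\sup_T\varepsilon_T(2)=O\big(n^{a\log(7M)-2}\log^2n\big),
$$

which proves the first claim.

For the second, let $c,C$ be the constants of Theorem 5.2, with $c\le1$. Suppose that $a\ge3C$, and take $T=\lfloor c^2n^2/8\rfloor$. For large $n$, the hypotheses of that theorem hold with $\alpha=2$. It gives $\varepsilon_T(2)\ge2c\kappa^2T/n^2=\Omega(\log n)$. ∎
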